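# Bi-Lipschitz Feature Maps for Invariant Kernels and Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Random feature maps reproduce kernel values up to an additive error, which says nothing about nearby points. We ask when one finite dimensional feature map preserves every distance on an entire domain up to a factor. Finite doubling dimension is necessary, but is known to be insufficient even for kernel distances. We prove that it is sufficient whenever any point can be carried to any other by an isometry that moves no point much farther. This covers all rotation invariant distances on spheres, all translation invariant distances on abelian groups and all bi-invariant distances on groups, whether or not they come from a positive definite kernel. For positive definite dot product kernels on $S^{d-1}$, including those that only have a Gegenbauer expansion, we construct random features of distortion $1+\epsilon$ in dimension $O(k\epsilon^{-2}\log^4(d/\epsilon))$, where $k$ is the doubling dimension. Every such kernel requires dimension $\Omega(k)$.

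## 1 Introduction

A positive definite kernel $K$ places its domain in a Hilbert space through a map $\Phi$. Algorithms for clustering and nearest neighbor search see the data through the *kernel distance*
$$\rho_K(x,y)=\|\Phi(x)-\Phi(y)\|=\sqrt{K(x,x)+K(y,y)-2K(x,y)}.$$
One would like to replace $\Phi$ by a map $Z$ into $\mathbb R^D$ that is fixed before any data arrive and that preserves this distance, up to a factor, for all inputs.

The Johnson–Lindenstrauss Lemma does not provide such a map, since its dimension grows with the number of points. Additive approximations of $K$ do not either. For kernels such as the Laplace kernel, $\rho_K(x,y)/\|x-y\|$ is unbounded, so no finite list of polynomial or Fourier features can work.

There is one evident obstruction. The *doubling dimension* of a metric space is the least $k$ such that every ball is covered by $2^k$ balls of half the radius. By volume comparison, an embedding into $\mathbb R^D$ with distortion $C$ forces $k=O(D\log 2C)$. We show that, under the symmetries on which random feature methods are based, there is no other obstruction.

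## 2 Related Work

Rahimi and Recht (2007) obtained uniform additive approximations of translation invariant kernels from Bochner's theorem. Kar and Karnick (2012) did the same for dot product kernels with non-negative Maclaurin coefficients, using a theorem of Schoenberg (1942). They suggested reading such constructions as forms of the Johnson–Lindenstrauss Lemma. They also asked for explicit, uniform and efficient versions for kernels that only have a non-negative Gegenbauer expansion. Ahle et al. (2020) and Han et al. (2022) later gave spectral guarantees for finite data sets.

Relative error for kernel distances was proved for the Gaussian kernel on balls by Chen and Phillips (2017), and on manifolds by Dutta and Dutta (2026); see arXiv:2612.50511 for scale mixtures. Cheng et al. (2023) showed that Fourier features fail for the Laplacian kernel, and gave a substitute for finitely many points of bounded precision.

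Assouad (1983) proved that if $\rho$ is doubling, then its *snowflake* $\rho^\alpha$ embeds in a Euclidean space for each $\alpha<1$. For snowflakes of subsets of Hilbert space, Gottlieb and Krauthgamer (2011) obtained distortion $1+\epsilon$. Bartal et al. (2011) reduced the dimension to $\tilde O(k\epsilon^{-3})$ for fixed $\alpha$, with a bound that diverges as $\alpha\to1$.

The snowflake cannot be removed in general. Homogeneity does not suffice, as the Heisenberg group shows (Semmes, 1996). Lang and Plaut (2001) asked whether lying in a Hilbert space suffices, which amounts to asking about all kernel distances. OpenAI (2026) recently gave a counterexample. Positive results exist for particular geometries, such as flat manifolds and orbifolds (Eriksson-Bique, 2018).

### 2.1 Our Contribution

Theorem 1 removes the snowflake from Assouad's theorem for a broad class of invariant distances. The dimension and distortion depend only on the doubling dimension and a symmetry constant. No positive definiteness, smoothness or connectedness is assumed. To our knowledge this is new already for arbitrary invariant metrics on abelian groups.

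Theorem 12 gives distortion $1+\epsilon$ for every positive definite dot product kernel on the sphere. For fixed $\epsilon$, its dimension is optimal for each individual kernel up to logarithmic factors.

These results settle the uniformity part of the question of Kar and Karnick, but only part of the efficiency question. The bounds in Theorem 1 are exponential. In Theorem 12 the high degree features need one inner product each, but we claim no polynomial running time for the low degree part.

We identify points at distance zero, and $B(x,r)$ denotes a closed ball. A map *contracts by at most $N$* if it multiplies distances by at least $1/N$. We use throughout that a $t$-separated subset of a ball of radius $T\ge t$ has at most $(O(T/t))^k$ points.

## 3 A Characterization of Embeddable Invariant Distances

For a surjective isometry $\tau$ of a metric space $(X,\rho)$, let $|\tau|=\sup_z\rho(z,\tau z)$. This quantity is subadditive, and is unchanged by inversion and conjugation. Call $X$ **$L$-translative** if for all $x,y$ there is such an isometry with
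$$\tau x=y,\qquad |\tau|\le L\rho(x,y).$$
The case $L=1$ is known as $\delta$-homogeneity (see Berestovskii and Nikonorov, 2008).

**Theorem 1.** *An $L$-translative metric space has a bi-Lipschitz embedding into a finite dimensional Euclidean space iff its doubling dimension is finite. If that dimension is at most $k$, with $k\ge2$, then the dimension and distortion of the embedding can both be taken at most $\exp(O(\kappa^2\log\kappa))$, where $\kappa=k\log_2(2L)$.*

Necessity was noted above. For sufficiency, we count the directions in which $X$ stays straight over a range of scales. Isometries let us split these directions off as a Euclidean factor. We then cut the range into subranges, each of which supports one more straight direction and can be handled by induction. Across the subranges, the remaining factor behaves like a snowflake, which lets us combine the resulting maps.

### 3.1 Examples of Translative Spaces

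A bi-invariant metric on any group is 1-translative, since left multiplication by $yx^{-1}$ moves every point by $\rho(x,y)$. This includes all invariant metrics on abelian groups, and the distances of kernels $K(g,h)=f(g^{-1}h)$ with $f$ a class function.

Let $d\ge3$ and let $A$ be an abelian group, possibly trivial. Consider a metric $\varrho(\theta,h)$ on $S^{d-1}\times A$ that depends only on the angle $\theta$ and the difference $h\in A$. Every such metric is 3-translative.

To see this, suppose $|\theta'-\theta|\le\min(\theta,\pi-\theta)$. Two points at angle $|\theta'-\theta|$ can both be placed at angle $\theta$ from a third. Hence $\varrho(|\theta'-\theta|,0)\le2\varrho(\theta,h)$, and so $\varrho(\theta',h)\le3\varrho(\theta,h)$. For $\theta\le\pi/2$, the plane rotation from $x$ to $y$ moves all points by angles in $[0,\theta]$. For $\theta>\pi/2$, the negative of the rotation from $x$ to $-y$ moves all points by angles in $[\theta,\pi]$. In either case, combine this map with translation by $h$.

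### 3.2 Smooth Functions and Good Ranges

The completion of $X$ is doubling and has compact balls. By the Arzelà–Ascoli theorem it is $L$-translative, and the minimum $\rho'(x,y)=\min\{|\tau|:\tau x=y\}$ is attained. This defines a metric with $\rho\le\rho'\le L\rho$ and doubling dimension $O(\kappa)$. Every $\rho$-isometry is a $\rho'$-isometry with the same value of $|\tau|$.

We may therefore assume that $X$ is complete and $L=1$. In this section, $a\lesssim b$ means $a\le k^{O(k)}b$.

Write $\partial_\tau f=f\circ\tau-f$. Let $\mathcal F_R$ be the set of 1-Lipschitz functions $f:X\to\mathbb R$ such that $\partial_\tau f$ is $(|\tau|/R)$-Lipschitz for every isometry $\tau$. Our first lemma is a form of Gleason's convolution trick.

**Lemma 2.** *For every 1-Lipschitz $f$ and $r>0$, there is $g\in\mathcal F_{2^{-k-2}r}$ with $\|g-f\|_\infty\le r$.*

*Proof.* The isometry group is locally compact and acts properly and transitively. Its left Haar measure induces an invariant measure $\mu$ on $X$. Balls of equal radius have equal measure, so $\mu(B(x,r))\le2^k\mu(B(x,r/2))$.

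Let $Tu(x)$ be the average of $u$ with respect to $(1-\rho(x,y)/r)_+\,d\mu(y)$. The normalizing constant is independent of $x$ and is at least $\mu(B(x,r/2))/2$. Hence $Tu$ has Lipschitz constant at most $2^{k+2}\|u\|_\infty/r$.

Put $g=Tf$, so that $\|g-f\|_\infty\le r$. Since $T$ commutes with isometries, $\partial_\tau g=T\partial_\tau f$. This function is bounded by $|\tau|$ and is $(2^{k+2}|\tau|/r)$-Lipschitz. As $L=1$, the first bound shows that $g$ is 1-Lipschitz. □

Call a range $[r,R]$ **$N$-good** if there is a 1-Lipschitz map from $X$ to $\ell_\infty^N$, bounded by $R$, that contracts distances in $[r,R]$ by at most $N$. Concatenating maps shows that the union of an $N$-good and an $N'$-good range is $(N+N')$-good.

**Lemma 3.**

1. *If $R/r\le A$, with $A\ge2$, then $[r,R]$ is $2^{O(k)}\log A$-good.*
2. *Suppose every ball of radius $R$ has a 1-Lipschitz map to $\ell_\infty^N$ that contracts distances at least $r$ by at most $N$. Then $[r,R]$ is $2^{O(k)}N$-good.*

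*Proof.* For the first claim it suffices to treat $[t,2t]$. Color a maximal $t/4$-separated set with $2^{O(k)}$ colors, so that points of one color are more than $5t$ apart. As coordinates, use the distances to the color classes, truncated at $t$. If $t\le\rho(x,y)\le2t$, the color of a net point nearest to $x$ gives a coordinate difference of at least $t/2$.

For the second claim, color a maximal $R/4$-separated set so that points of one color are more than $3R$ apart. Translate each local map so that it vanishes at its center $z$. Multiply it by a $2/R$-Lipschitz cutoff equal to one on $B(z,R/2)$ and zero outside $B(z,R)$. Add the maps of each color and concatenate the colors. The result is 3-Lipschitz, and every pair at distance at most $R/4$ lies in some $B(z,R/2)$. Rescale, and use the first claim for $[R/4,R]$. □

### 3.3 Splitting Off Straight Directions

Define $V_0=1$ and
$$V_m(r,R)=\sup\left|\det\left[\frac{\partial_{\tau_j}f_i(x)}{|\tau_j|}\right]_{i,j=1}^m\right|.$$
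The supremum is over $f_i\in\mathcal F_R$ and isometries with $0<|\tau_j|\le r$, and is zero if there are none. By conjugation it does not depend on $x$. Put $\eta_m=2^{-5m-1}$ and $s=\lceil k\rceil+1$. We give $\mathbb R^m$ the $\ell_1$ norm.

**Lemma 4.** *Let $1\le m\le s$, and let $f_i,\tau_j$ witness $V_m(r,R)>\eta_m$ at $x_0$. Write $F=(f_1,\dots,f_m)$, and let $J(z)$ be the matrix above evaluated at $z$. There are $c'\gtrsim1$ and a map $P$ from $B_0=B(x_0,c'R)$ to $B(x_0,R)$ such that, for $x,y\in B_0$:*

1. *$|\det J(Px)|\ge\eta_m/2$ and $|F(Px)-F(x_0)|\lesssim r$;*
2. *$\rho(Px,Py)\lesssim\rho(x,y)+r$;*
3. *$\rho(x,y)\lesssim|F(x)-F(y)|+\rho(Px,Py)$.*

*If $m=s$, then $R/r\le k^{O(k^2)}$.*

*Proof.* The entries of $J$ lie in $[-1,1]$ and are $1/R$-Lipschitz. By Cramer's rule, $H=J(x_0)^{-1}(F-F(x_0))$ has Lipschitz constant $\lesssim1$. Choose $c\gtrsim1$ sufficiently small. In particular, $|\det J|\ge\eta_m/2$ on $B(x_0,cR)$.

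Let $Q$ consist of the vectors $t=(n_j|\tau_j|)_j$ with $n_j\in\mathbb Z$ and $|t_j|\le cR$. Set $\Gamma_t=\tau_1^{n_1}\cdots\tau_m^{n_m}$. Changing one exponent at a time gives
$$\rho(\Gamma_t^{\pm1}z,\Gamma_{t'}^{\pm1}z)\le|t-t'|.$$
We claim that for $z\in B(x_0,cR)$ and $t,t'\in Q$,
$$\left|H(\Gamma_{t'}^{\pm1}z)-H(\Gamma_t^{\pm1}z)\mp(t'-t)\right|\le\tfrac14|t'-t|.\tag{1}$$
A unit change in the exponent of $\tau_j$ passes between points $\alpha y$ and $\alpha\tau_jy$, where $|\alpha|\le mcR$ and $\rho(y,x_0)\le(m+1)cR$. Now
$$f_i(\alpha\tau_jy)-f_i(\alpha y)=\partial_{\tau_j}f_i(y)+\bigl[\partial_\alpha f_i(\tau_jy)-\partial_\alpha f_i(y)\bigr].$$
This is within $(2m+1)c|\tau_j|$ of $\partial_{\tau_j}f_i(x_0)$. Summing along a monotone lattice path proves (1) for small $c$. The $\tau_j$ need not commute.

Choose $c'\le c/2$ so that $|H|\le cR/12$ on $B_0$. For $x\in B_0$, let $t(x)\in Q$ minimize $|H(\Gamma_tx)|$, and put $Px=\Gamma_{t(x)}x$. Then $|H(Px)|\le|H(x)|$, so (1) gives $|t(x)|\le cR/4$. In particular $Px\in B(x_0,cR)$.

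Round $-H(Px)$ toward zero to a lattice vector and add it to $t(x)$. The sum lies in $Q$. By (1) and minimality, $|H(Px)|\le mr+|H(Px)|/4$. This proves the first assertion.

Next, (1) gives
$$\tfrac34|t(x)-t(y)|\le|H(Px)-H(\Gamma_{t(y)}x)|\lesssim r+\rho(x,y),$$
because $\Gamma_{t(y)}x$ is at distance $\rho(x,y)$ from $Py$. Applying (1) to inverses gives, in the same way,
$$\tfrac34|t(x)-t(y)|\le|H(x)-H(\Gamma_{t(y)}^{-1}Px)|\lesssim|F(x)-F(y)|+\rho(Px,Py).$$
The distances $\rho(x,y)$ and $\rho(Px,Py)$ differ by at most $|t(x)-t(y)|$. The second and third assertions follow.

Finally, let $m=s$ and $cR\ge r$. The set $Q$ contains at least $(cR/2r)^s$ vectors that are $r$-separated. By (1), the corresponding points $\Gamma_tx_0$ have mutual distances $\gtrsim r$, and they lie in $B(x_0,scR)$. Thus $(cR/2r)^s\le(k^{O(k)}cR/r)^k$. Since $s\ge k+1$, the last claim follows. □

### 3.4 Combining Ranges

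A *chain* is a finite sequence of points, and its *steps* are its consecutive pairs. The next lemma applies when chains of short steps travel slowly. It is related to the characterization of snowflakes by Tyson and Wu (2005), and its final summation is Assouad's. The ratios $a_i/a_{i+1}$ may be arbitrarily large.

**Lemma 5.** *Let $\Sigma\subset X$ be finite, let $a_0\ge\operatorname{diam}\Sigma$, and let $0<a_{i+1}\le a_i/16$. Suppose that each $[a_{i+1},a_i]$ is $N$-good. Suppose also that, for each $i$, every chain $z_0,\dots,z_n$ in $\Sigma$ with step lengths $t_j$ satisfies*
$$\rho(z_0,z_n)\le\sum_{t_j>a_{i+1}}t_j+\frac18\sum_{t_j\le a_{i+1}}t_j+\frac{a_i}2.\tag{2}$$
*Then $\Sigma$ has a 1-Lipschitz map to $\ell_\infty^{N'}$ that contracts by at most $N'=O(N\log2N)$.*

*Proof.* Say that a distance $t$ has level $l$ if $a_{l+1}<t\le a_l$. Define its *$i$-cost* to be $4t\min(1,2^{i-l})$. Let $\rho_i(x,y)$ be the least total $i$-cost of a chain from $x$ to $y$ in $\Sigma$. We first prove
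$$\rho\le\rho_i+a_i\tag{3}$$
by downward induction on $i$. For large $i$ it is the triangle inequality, since $\Sigma$ is finite.

Given a chain, let $B$ be the total length of its steps of level at most $i+1$. Let $S$ be the total $(i+2)$-cost of the other steps. The $i$-cost of the chain is at least $2B+S/4$.

The other steps form at most $1+B/a_{i+2}$ runs. Cut each run into pieces of $(i+2)$-cost at most $5a_{i+2}$, with all but the last costing at least $a_{i+2}$. Replace each piece by a single step. By (3) for $i+2$, each new step has length at most $6a_{i+2}\le a_{i+1}$, and their total length is at most $2S+B+a_{i+2}$. By (2), the endpoints are at distance at most
$$B+(2S+B+a_{i+2})/8+a_i/2\le2B+S/4+a_i.$$
This proves (3).

Let $G_i$ witness that $[a_{i+1},a_i]$ is good, and let $w=\lceil\log_28N\rceil$. Define, coordinatewise,
$$\tilde G_i(x)=\min_{y\in\Sigma}\bigl(G_i(y)+\rho_{i+w}(x,y)\bigr).$$
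By (3), $0\le G_i-\tilde G_i\le a_{i+w}\le a_{i+1}/(4N)$. Consider a pair at distance $t$ of level $l$. The map $\tilde G_l$ separates it by at least $3t/(4N)$. Each $\tilde G_i$ separates it by at most
$$\min\{4t,\ 4\cdot2^{i+w-l}t,\ 4a_i\}.$$
Put $W=2w+5$. The sum of these bounds over $|i-l|\ge W$ is at most $t/(8N)$.

Add the $\tilde G_i$ within each residue class modulo $W$, and concatenate the $W$ sums. Each class has at most two indices with $|i-l|<W$, and the class of $l$ has only one. The pair is therefore separated by at least $t/(2N)$ and at most $9t$. □

### 3.5 Proof of Theorem 1

We prove the following statement by downward induction on $m$:

> If $V_m(r,R)>\eta_m$, then $[r,R]$ is $N_m$-good.

For $m=s$, Lemmas 4 and 3 give this with $N_s=2^{O(k)}$.

Let $m<s$, fix $x_0$, and take $F,P,B_0$ from Lemma 4. If $m=0$, let $F$ be empty, $P$ the identity, $c'=1$ and $\det J=1$. Let $\Sigma$ be a maximal $Mr$-separated subset of $P(B_0)$, where $1\le M\lesssim1$ is sufficiently large.

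*Choice of ranges.* Put $a_0=2R$ and $b_i=2^{-k-4}a_i$. Let $a_{i+1}$ be the first number $a$ among $b_i,b_i/2,b_i/4,\dots$ such that
$$a<r\quad\text{or}\quad V_{m+1}(a,b_i)\le\eta_{m+1}.$$
If $a_{i+1}<b_i$, then $[2a_{i+1},b_i]$ is $N_{m+1}$-good by induction. In all cases, Lemma 3 shows that $[a_{i+1},a_i]$ is $N$-good with $N=N_{m+1}+2^{O(k)}$.

*Verification of (2).* Let $z,z'\in\Sigma$ be distinct with $\rho(z,z')\le a_{i+1}$. Then $a_{i+1}\ge r$, so $V_{m+1}(a_{i+1},b_i)\le\eta_{m+1}$. Choose $\sigma$ with $\sigma z=z'$ and $|\sigma|=\rho(z,z')\ge Mr$.

For $g\in\mathcal F_{b_i}$, form the determinant at $z$ from the functions $f_1,\dots,f_m,g$ and the isometries $\tau_1,\dots,\tau_m,\sigma$. Since $\mathcal F_R\subset\mathcal F_{b_i}$, its absolute value is at most $\eta_{m+1}$. Expanding along the last column gives
$$\frac{\eta_m}2\cdot\frac{|g(z')-g(z)|}{|\sigma|}\le\eta_{m+1}+m!\,\frac{|F(z')-F(z)|}{|\sigma|}.$$
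We have $|F(z')-F(z)|\lesssim r$, so the last term is at most $\eta_{m+1}$ when $M$ is large. Hence
$$|g(z')-g(z)|\le\rho(z,z')/8.$$
Given a chain from $z_0$, use Lemma 2 to choose $g\in\mathcal F_{b_i}$ within $a_i/4$ of $\rho(z_0,\cdot)$. Summing the increments of $g$ along the chain proves (2).

*Assembly.* Lemma 5 gives an embedding $E$ of $\Sigma$ with parameter $N'=O(N\log2N)$. For $x\in B_0$, choose $P'x\in\Sigma$ within $Mr$ of $Px$, and put $G(x)=(F(x),E(P'x))$. Lemma 4 gives
$$\|G(x)-G(y)\|_\infty\lesssim\rho(x,y)+r,\qquad \rho(x,y)\lesssim N'\|G(x)-G(y)\|_\infty+r.$$
On a maximal $M'r$-separated subset of $B_0$, with $M'\lesssim1$ large enough, both additive terms can be absorbed. Rescale $G$ on this subset to be 1-Lipschitz, and extend each coordinate to a 1-Lipschitz function on $B_0$.

For some $N''\lesssim N'$, the extension contracts all distances at least $N''r$ by at most $N''$. Since $x_0$ was arbitrary, the second part of Lemma 3 applies to $[N''r,c'R]$. Its first part covers the rest of $[r,R]$. This completes the induction, with
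$$N_m\le k^{O(k)}N_{m+1}\log(2N_{m+1}).$$

Thus $N_0\le\exp(O(k^2\log k))$. Since $V_0=1>\eta_0$, every range is $N_0$-good. Translate the maps for $[1/n,n]$ so that they vanish at a fixed point, and take a locally uniformly convergent subsequence. The limit embeds $X$ in $\ell_\infty^{N_0}$ with distortion $N_0$. Passing to the Euclidean norm costs a factor $\sqrt{N_0}$. □

## 4 Random Feature Maps

We now obtain much sharper bounds for dot product kernels. Let $d\ge3$, and let $K$ be a non-constant, continuous, positive definite dot product kernel on $S^{d-1}$. By Schoenberg (1942),
$$K(x,y)=\sum_{n\ge0}b_nP_n(\langle x,y\rangle),\qquad b_n\ge0,\quad\sum b_n<\infty.$$
Here $P_n$ is the Gegenbauer polynomial for $S^{d-1}$, normalized by $P_n(1)=1$. The squared kernel distance at angle $\theta$ is $\psi(\theta)=2\sum b_n(1-P_n(\cos\theta))$.

Assume that $\rho_K$ has finite doubling dimension $k$ and that $\epsilon$ is below a small constant. Put $q=d/\epsilon$. The constants $c,C>0$ are now absolute and may change from line to line. Until the proof of Theorem 12, we take $0<\theta\le\pi/2$.

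Let $\xi$ be a coordinate of a uniform point of $S^{d-2}$. Laplace's formula states that $P_n(\cos\theta)=\mathbb E(\cos\theta+i\xi\sin\theta)^n$. Together with Bernstein's inequality for trigonometric polynomials, it gives
$$|P_n(\cos\theta)|\le1-c\theta^2,\qquad 1-P_n(\cos\theta)\le n^2\theta^2/2\qquad(n\ge1).\tag{4}$$
In particular $\rho_K$ is at least a positive multiple of $\theta$, so packing a cap shows $k\ge d-1$. Write
$$\varphi(z)=\mathbb E\cos(z\xi),\qquad \gamma_n(\theta)=\min(1,n^2\theta^2/d).$$
We need a version of the Mehler–Heine approximation that is uniform in $d$.

**Lemma 6.** *We have $1+\varphi\ge c$ and $c\gamma_n(\theta)\le1-\varphi(n\theta)\le C\gamma_n(\theta)$. For $n\ge q^C$ and $\nu\in[n,(1+\epsilon^3)n]$, both $P_n(\cos\theta)$ and $\varphi(\nu\theta)$ are within $C\epsilon\gamma_n(\theta)$ of $\varphi(n\theta)$.*

*Proof.* For a function $a$ with $|a|\le1$ and total variation at most 2,
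$$|\mathbb E\,a(\xi)e^{iz\xi}|\le C(\sqrt d/z)^{1/2}.\tag{5}$$
Indeed, the event $1-|\xi|\le t$ has probability at most $C\sqrt t$. Off this event, the density of $\xi$ has supremum and variation at most $C\sqrt{d/t}$. Integrate by parts and take $t=\sqrt d/z$.

The laws of $\sqrt d\,\xi$ are absolutely continuous, have bounded fourth moments, and converge to a Gaussian. The first two claims follow from Taylor's theorem when $z/\sqrt d$ is small, from (5) when it is large, and from compactness in between.

If $\theta\le n^{-2/5}$, Laplace's formula gives
$$P_n(\cos\theta)=\mathbb E\,e^{in\theta\xi-n\theta^2(1-\xi^2)/2}+O(n\theta^3).$$
For $\theta\le n^{-3/5}$, this differs from $\varphi(n\theta)$ by $O(n\theta^2)\le\epsilon\gamma_n(\theta)$. For $n^{-3/5}\le\theta\le n^{-2/5}$, both quantities are at most $\epsilon$ in absolute value by (5). For larger $\theta$, use $|P_n(\cos\theta)|\le\mathbb E e^{-cn^{1/5}(1-\xi^2)}\le Cn^{-1/10}$.

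Finally put $z=n\theta/\sqrt d$. By differentiation, $|\varphi(\nu\theta)-\varphi(n\theta)|\le C\epsilon^3\min(z^2,z)$. Use this for $z\le\epsilon^{-2}$, and (5) otherwise. □

Put $\zeta=\epsilon/d^2$, and fix two functions on $[-1,1]$ whose first two derivatives are bounded by $q^C$:

- an even function $g$ with $|g'(t)|\le(1-t^2)^{-1/2}$, and $g'(t)=(1-t^2)^{-1/2}$ on $[\zeta,1-\zeta]$;
- an odd function $h$ with $|h|\le1$, and $h=1$ on $[\zeta,1]$.

Draw $w$ uniformly from $S^{d-1}$ and $\nu$ uniformly from $[n,(1+\epsilon^3)n]$. Our feature of degree $n$ is
$$Y(x)=h(\langle w,x\rangle)^{\,n\bmod2}\exp\bigl(i\nu g(\langle w,x\rangle)\bigr).$$
It has the parity of $n$, and satisfies $|Y|\le1$ and $\mathbb E|Y(x)|^2\ge1-C\epsilon$.

**Lemma 7.** *There is $n_0=q^{O(1)}$ such that the following holds for $n\ge n_0$ and $x,y$ at angle $\theta$. The variable $|Y(x)-Y(y)|^2$ is at most $Cd\gamma_n(\theta)$, has subexponential norm at most $C\gamma_n(\theta)$, and has mean $2(1-\varphi(n\theta))\pm C\epsilon\gamma_n(\theta)$.*

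*Proof.* For a unit vector $v\perp x$, the ratio $\xi=\langle w,v\rangle/\sqrt{1-\langle w,x\rangle^2}$ has the law described above. The derivative of $g(\langle w,\cdot\rangle)$ in direction $v$ is bounded by $|\xi|$. It is therefore at most one and has subgaussian norm at most $C/\sqrt d$. Integrating along the arc from $x$ to $y$ proves the first two claims, since $h$ contributes only $q^C\theta$ to $|Y(x)-Y(y)|$.

Call $x$ regular if $\zeta\le|\langle w,x\rangle|\le1-\zeta$. This fails with probability at most $C\sqrt d\,\zeta\le C\epsilon/d$, so we may disregard irregular points when computing the mean.

Suppose $n\theta\le\sqrt d/\epsilon^5$. Taylor's theorem gives $|Y(x)-Y(y)|=|1-e^{i\nu\theta\xi}|\pm q^C\theta$. The squares differ by at most $q^Cn\theta^2\le\epsilon\gamma_n(\theta)$, and Lemma 6 gives the mean.

Suppose $n\theta>\sqrt d/\epsilon^5$. For regular $x,y$, the two values of $g$ differ by at least $\min_\pm|\langle w,x\pm y\rangle|$. This exceeds $\epsilon\theta/\sqrt d$ with probability $1-C\epsilon$. Averaging over $\nu$ then gives $|\mathbb EY(x)\overline{Y(y)}|\le C\epsilon$. Also $|\varphi(n\theta)|\le C\epsilon$ by (5). □

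Take $n_0$ large enough for Lemma 6 as well. Using that lemma for $n\ge n_0$, and (4) for $n<n_0$, we obtain term by term
$$\psi(\theta')\le q^C\psi(\theta)\quad(\theta'\le\theta),\qquad \psi(\theta)\le q^C\psi(\pi-\theta).\tag{6}$$
For the second inequality, note that (4) gives $1+P_n(\cos\theta)\ge c/n^2$.

Fix a parity, and let $\mathcal N$ be the set of $n\ge n_0$ of that parity with $b_n>0$. If it is empty there is nothing to construct. Let $\psi_{\mathcal N}$ be its contribution to $\psi$, and put
$$\beta=\sum_{\mathcal N}b_n,\qquad\Psi(\theta)=\sum_{\mathcal N}b_n\gamma_n(\theta),\qquad A_n=\Psi(\sqrt d/n).$$
By Lemma 6, $\psi_{\mathcal N}$ and $\Psi$ agree up to constant factors.

Lay out intervals of lengths $b_n/A_n$ consecutively from zero, in increasing order of $n$. On the interval of $n$, set $n(u)=n$ and $A(u)=A_n$. Set $A=0$ beyond these intervals. Let $M=\lceil\epsilon^{-3}\rceil$, and call the non-negative multiples of $1/M$ *grid points*.

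**Lemma 8.** *For each $\theta$ there is $u_\theta\ge0$ such that*
$$A(u)\gamma_{n(u)}(\theta)\le e^{1-|u-u_\theta|}\Psi(\theta).$$
*Also $A(u)\le e^{1-u}\beta$. Summing over grid points,*
$$\frac2M\sum_uA(u)\bigl(1-\varphi(n(u)\theta)\bigr)=\psi_{\mathcal N}(\theta)\pm C\epsilon\Psi(\theta),\qquad\frac1M\sum_uA(u)=(1\pm C\epsilon)\beta.$$

*Proof.* Write $G(u)=A(u)\gamma_{n(u)}(\theta)$, so that $\int G=\Psi(\theta)$. The function $\Psi$ is non-decreasing and $\Psi(\theta)/\theta^2$ is non-increasing. Hence $A_n$ is non-increasing, $n^2A_n$ is non-decreasing, and $G\le\Psi(\theta)$.

Let $u_\theta$ be the total length of the intervals with $n\theta\le\sqrt d$. To its right, $G$ is non-increasing and $\int_u^\infty G\le G(u)$, by the definition of $A_n$. To its left, $G$ is non-decreasing and $\int_0^uG\le G(u)$. These differential inequalities bound the respective integrals by $e^{-|u-u_\theta|}\Psi(\theta)$. Monotonicity then gives the first claim. Taking $\theta=\pi/2$ gives the bound on $A$.

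For the first sum, write the summand as $G(u)\,\omega(n(u)\theta/\sqrt d)$, where $\omega(z)=(1-\varphi(\sqrt d z))/\min(1,z^2)$. The function $\omega$ is bounded and $C$-Lipschitz, and is within $C\epsilon$ of one for $z\ge\epsilon^{-2}$. Up to an error $C\epsilon G(u)$, the summand therefore has total variation at most $C\epsilon^{-2}\Psi(\theta)$. Compare the Riemann sum with its integral and apply Lemma 6. The second sum follows from the monotonicity of $A$. □

**Algorithm 1** Random Gegenbauer Feature Maps (one parity, degrees at least $n_0$)

**Require:** The coefficients $b_n$, $n\in\mathcal N$, with $W=\lceil C\log q\rceil$ and $m=\lceil Ck\epsilon^{-2}\log^3q\rceil$.
**Ensure:** A map $Z_{\mathcal N}:S^{d-1}\to\mathbb C^{Wm}$.

1. For each $j\ge1$, draw $u_1,\dots,u_m$ independently and uniformly from the grid points in $[j-1,j)$.
2. Draw independent features $Y_i$ of degrees $n(u_i)$, and form the block $Z_j=(\sqrt{A(u_i)/m}\,Y_i)_{i\le m}$. A coordinate is zero if $A(u_i)=0$.
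3. Add the blocks within each residue class modulo $W$, and concatenate the $W$ sums.

The sums converge geometrically by Lemma 8.

### 4.1 Uniform Approximation

A feature is hard to control at angles much larger than its wavelength. The doubling condition makes its contribution negligible at such angles. Fix $\delta=q^{-C}$ with a sufficiently large exponent.

**Lemma 9.** *There is $\Lambda\ge\sqrt d$, with $d\log\Lambda=O(k\log q)$, such that $A_n\le\delta\psi(\theta)$ whenever $n\in\mathcal N$ and $n\theta>\Lambda$.*

*Proof.* A cap of radius $\theta/2$ contains at least $(cn\theta/\sqrt d)^{d-1}$ points with pairwise angles in $[\sqrt d/n,\theta]$. By (6), their squared kernel distances lie between $cA_n$ and $q^C\psi(\theta)$. If $A_n>\delta\psi(\theta)$, there can be only $q^{O(k)}$ such points. Take $\Lambda=C\sqrt d\,q^{Ck/(d-1)}$. □

**Lemma 10.** *For each $j$, with probability at least $1/2$, the following hold for all $x,y$ at any angle $\theta\le\pi/2$. The quantity $\|Z_j(x)-Z_j(y)\|^2$ is within $\epsilon\Psi(\theta)/W+4\delta\psi(\theta)$ of its mean, and $\|Z_j(x)\|^2$ is within $\epsilon\beta/W$ of its mean.*

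*Proof.* Write $y=x\cos\theta+v\sin\theta$ with $v\perp x$. Fix a degree $n_*$ that occurs at a grid point of the block. For $\theta\le\min(\pi/2,\Lambda/n_*)$, consider
$$Q(x,v,\theta)=\frac1{m\theta^2}\sum_{i:\,n(u_i)\le n_*}A(u_i)|Y_i(x)-Y_i(y)|^2.$$
The difference quotients of $g(\langle w,\cdot\rangle)$ and $h(\langle w,\cdot\rangle)$ along the arc are $q^C$-Lipschitz in $(x,v,\theta)$. Factor out the phase at $x$, and use that $(1-e^{iz})/z$ is bounded and Lipschitz. Since $n^2A_n$ is non-decreasing, both $Q$ and $\mathbb EQ$ are Lipschitz in $(x,v,n_*\theta)$ with constant $(\Lambda q)^Cn_*^2A_{n_*}$.

On this range, $\Psi(\theta)/\theta^2\ge n_*^2A_{n_*}/\Lambda^2$. Take a product net of mesh $(\Lambda q)^{-C'}$, with $C'$ large. It has $\exp(O(k\log q))$ points.

By Lemmas 7 and 8, $Q$ is an average of $m$ independent variables of subexponential norm at most $C\Psi(\theta)/\theta^2$. Bernstein's concentration inequality gives
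$$|Q-\mathbb EQ|\le\frac{\epsilon\Psi(\theta)}{2W\theta^2}$$
at all net points, for all of the at most $M$ choices of $n_*$, with probability at least $3/4$. Rounding $\theta$ upward to the net extends this bound, doubled, to the whole range.

For a given $\theta$, use the largest $n_*$ with $n_*\theta\le\Lambda$, if there is one. By Lemma 9, the remaining degrees contribute between zero and $4\delta\psi(\theta)$ to both the squared distance and its mean.

Finally, $\|Z_j(x)\|^2$ is an average of variables in $[0,\beta]$ that are $q^C\beta$-Lipschitz in $x$. Hoeffding's inequality and a net give the second claim with probability at least $3/4$. □

### 4.2 The Low Degrees

**Lemma 11.** *The kernel formed by the degrees $1\le n<n_0$ of one parity has a feature map of dimension $O(d\epsilon^{-2}\log q)$ that preserves all its distances within a factor $1\pm C\epsilon$.*

*Proof.* Normalize this kernel, if non-zero, to have diagonal one. Its spherical harmonics give an exact polynomial feature map $\Phi$ of degree less than $n_0$. For orthonormal $z,v$, put $x=z\cos\alpha+v\sin\alpha$ and $y=z\cos\alpha-v\sin\alpha$. Consider
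$$p(z,v,\alpha)=\frac{\Phi(x)-\Phi(y)}{\sin\alpha}\qquad\text{and}\qquad p(z,v,\alpha)=\Phi(x)+\Phi(y).$$
By parity, it suffices to find a linear map preserving the norms of these vectors for $0<\alpha\le\pi/4$.

Both are polynomials of degree $O(n_0)$ in $z,v,\cos\alpha,\sin\alpha$. By (4), their norms are at most $q^C$ everywhere, and at least $q^{-C}$ on the required range. By the Johnson–Lindenstrauss Lemma, a Gaussian matrix $S$ with $O(d\epsilon^{-2}\log q)$ rows preserves their norms within $1\pm\epsilon$, with high probability, on a $q^{-C'}$-net of all $(z,v,\alpha)$.

Nearby pairs $(z,v)$ are joined by two plane rotations through angles of the order of their distance. Along such a rotation, and in $\alpha$, the vector $Sp$ is a trigonometric polynomial of degree $O(n_0)$. Bernstein's inequality bounds its Lipschitz constant by $Cn_0\sup\|Sp\|$. Thus $\sup\|Sp\|$ is at most twice its maximum on the net. Both $p$ and $Sp$ are therefore $q^C$-Lipschitz, and taking $C'$ large finishes the proof. □

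These lemmas combine to give our second theorem.

**Theorem 12.** *Let $d\ge3$ and $0<\epsilon<1/2$. Let $K$ be a continuous positive definite dot product kernel on $S^{d-1}$ whose distance has finite doubling dimension $k$. There is a map $Z:S^{d-1}\to\mathbb R^D$, with $D=O(k\epsilon^{-2}\log^4(d/\epsilon))$, such that*
$$(1-\epsilon)\rho_K(x,y)\le\|Z(x)-Z(y)\|\le(1+\epsilon)\rho_K(x,y)\qquad\text{for all }x,y\in S^{d-1}.$$

*Proof.* For each parity, fix for every block an outcome satisfying Lemma 10. Let $x,y$ be at angle $\theta\le\pi/2$. The $W$ blocks nearest to $u_\theta$ occupy distinct residue classes. By Lemmas 7 and 8, all other blocks together change $Z_{\mathcal N}(x)-Z_{\mathcal N}(y)$ by at most
$$C\sum_{|j-u_\theta|\ge W/2-1}\sqrt{d\,e^{-|j-u_\theta|}\Psi(\theta)}\le\epsilon\sqrt{\Psi(\theta)}.$$
Their expected squared increments total at most $\epsilon\Psi(\theta)$. Lemmas 7, 8 and 10 now give
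$$\|Z_{\mathcal N}(x)-Z_{\mathcal N}(y)\|^2=(1\pm C\epsilon)\psi_{\mathcal N}(\theta)\pm CW\delta\psi(\theta).\tag{7}$$
The same argument with the first $W$ blocks gives $\|Z_{\mathcal N}(x)\|^2=(1\pm C\epsilon)\beta$.

It remains to treat the pairs $(x,-y)$. For even degrees, both the feature distance and $\psi_{\mathcal N}$ are unchanged. For odd degrees, (7) and the parallelogram law give
$$\|Z_{\mathcal N}(x)+Z_{\mathcal N}(y)\|^2=4\beta-\psi_{\mathcal N}(\theta)\pm C\epsilon\beta\pm CW\delta\psi(\theta).$$
Here $4\beta-\psi_{\mathcal N}(\theta)=\psi_{\mathcal N}(\pi-\theta)\ge c\beta$ by Lemma 6. By (6) and the choice of $\delta$, we have $W\delta\psi(\theta)\le\epsilon\min\{\psi(\theta),\psi(\pi-\theta)\}$.

Concatenate the two maps from Algorithm 1 with the two maps from Lemma 11. All squared distances are then correct within $1\pm C\epsilon$, and the real dimension is $O(Wm)$. Rescaling $\epsilon$ completes the proof. □

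If $\rho_K(x,y)$ is comparable to $\|x-y\|^\alpha$, then $k=O(d/\alpha)$. Thus $O(d\epsilon^{-2}\log^4(d/\epsilon))$ features suffice on the whole sphere for the Laplace kernel $e^{-\|x-y\|}$ and for the arc-cosine kernel $1-\theta/\pi$.

For these two kernels, no bounded linear map of finite rank applied to $\Phi$ has finite distortion. Since $\psi(\theta)/\theta^2\to\infty$, each fixed degree component of $(\Phi(x)-\Phi(y))/\rho_K(x,y)$ tends to zero as $y\to x$. These unit vectors converge weakly to zero, so their images converge to zero in norm.

## 5 Generalizing to Compositional Kernels

Kar and Karnick also considered kernels $K_{\rm co}=f(K)$, where $f$ has non-negative Maclaurin coefficients. If $K$ is a dot product kernel on the sphere, then so is $K_{\rm co}$, and Theorem 12 applies at any depth of composition. More generally, composition preserves the hypothesis of Theorem 1.

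**Corollary 13.** *Let $K\ge0$ be a positive definite kernel with $K(x,x)=1$ whose distance is $L$-translative. Let $f$ be non-constant, with non-negative Maclaurin coefficients and $f(1)<\infty$. Then $f(K)$ has a finite dimensional bi-Lipschitz feature map iff its distance is doubling, and the bounds of Theorem 1 hold.*

*Proof.* We have $\rho_{f(K)}^2=2f(1)-2f(1-\rho_K^2/2)$. This is an increasing concave function of $\rho_K^2\in[0,2]$ that vanishes at zero. Isometries of $\rho_K$ are therefore isometries of $\rho_{f(K)}$. Moreover, $\rho_K(z,\tau z)\le L\rho_K(x,y)$ implies the same inequality for $\rho_{f(K)}$. Apply Theorem 1. □

We do not know whether the bounds in Theorem 1 can be made polynomial in $k$. Some dependence is necessary, since $\ell_\infty^k$ is translative and requires distortion $\sqrt k$. We also do not know whether homogeneity alone can replace translativity for kernel distances.

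## References

T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.

P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 1983.

Y. Bartal, B. Recht and L. J. Schulman. Dimensionality reduction: beyond the Johnson–Lindenstrauss bound. *SODA*, 2011.

V. N. Berestovskii and Yu. G. Nikonorov. On $\delta$-homogeneous Riemannian manifolds. *Differential Geom. Appl.*, 2008.

D. Chen and J. M. Phillips. Relative error embeddings of the Gaussian kernel distance. *ALT*, 2017.

K. Cheng, S. H.-C. Jiang, L. Wei and Z. Wei. On the relative error of random Fourier features for preserving kernel distance. *ICLR*, 2023.

S. Dutta and K. Dutta. Low-dimensional embeddings for Gaussian kernels on manifolds. arXiv:2609.15179, 2026.

S. Eriksson-Bique. Quantitative bi-Lipschitz embeddings of bounded-curvature manifolds and orbifolds. *Geom. Topol.*, 2018.

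L.-A. Gottlieb and R. Krauthgamer. A nonlinear approach to dimension reduction. *SODA*, 2011.

I. Han, A. Zandieh and H. Avron. Random Gegenbauer features for scalable kernel methods. *ICML*, 2022.

P. Kar and H. Karnick. Random feature maps for dot product kernels. *AISTATS*, 2012.

U. Lang and C. Plaut. Bilipschitz embeddings of metric spaces into space forms. *Geom. Dedicata*, 2001.

*Low-dimensional embeddings for Gaussian scale-mixture kernels on manifolds.* arXiv:2612.50511.

OpenAI. A doubling Hilbert subset with no finite-dimensional bi-Lipschitz embedding. Preprint, github.com/openai/math, 2026.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

I. J. Schoenberg. Positive definite functions on spheres. *Duke Math. J.*, 1942.

S. Semmes. On the nonexistence of bilipschitz parameterizations and geometric problems about $A_\infty$-weights. *Rev. Mat. Iberoamericana*, 1996.

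J. T. Tyson and J.-M. Wu. Characterizations of snowflake metric spaces. *Ann. Acad. Sci. Fenn. Math.*, 2005.
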